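# Transformers Learn Multiclass Classification In-Context at Logarithmic Rank: Two Effective Ranks Govern Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoon and Yun [2026] bounded the error of a max-margin linear transformer on $K$-class Gaussian mixtures. Their bound requires the test class centers to have stable rank of order at least $\sqrt K$. In the same model, and under weaker training assumptions, we give conditions for test error $\epsilon$ that are necessary and sufficient up to absolute constants, unless $\epsilon$ is extremely small. The geometry enters through two effective ranks, and stable rank of order $\log(K/\epsilon)$ is always enough for balanced prompts. The conditions also determine the number of training tasks, the signal strength, the prompt length and the cost of label imbalance. Our geometric lower bounds hold for every key–query matrix, so no choice of this matrix removes majority label bias. Finally, as $K\to\infty$, we locate the transition from success to failure with its exact constant. Two spectra with equal norm and equal stable rank can have errors tending to $0$ and to $1$.

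## 1 Introduction

A transformer performs in-context learning (**ICL**) when it labels a query using examples in its prompt, with no change to its weights. For classification, one would like to know how the error depends on the arrangement of the classes, on their frequencies in the prompt, and on the amount of pre-training.

Yoon and Yun [2026] introduced a model in which all three can be varied. Their Theorems 3.1 and 3.3 bound the error of trained linear attention in terms of the stable rank of the class-center matrix. These are the strongest guarantees we know for the model. They are informative only when the test stable rank is $\Omega(\sqrt K)$ and there are $\Omega(\sqrt d)$ training tasks in dimension $d$. As upper bounds on the error, they also leave open whether anisotropy or imbalance actually forces mistakes.

**Our Contributions.** We determine when this classifier succeeds.

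- We compute the trace-to-Frobenius ratio of the max-margin matrix with its leading constant, for any number of tasks, and we bound its operator norm. The training stable rank may be logarithmic rather than linear in $K$ (Theorem 3.1).
- For balanced prompts, we give necessary and sufficient conditions for $K$-class error $\epsilon$, with no logarithmic gap. The stable-rank requirement falls from $\sqrt{K\log(K/\epsilon)}$ to at most order $\log(K/\epsilon)$ (Theorem 3.2).
- We extend both directions to imbalanced prompts, and prove a lower bound for every key–query matrix (Theorem 3.3).
- We derive the exact threshold as $K\to\infty$, for general spectra and label counts (Theorem 3.5).

### 1.1 Related Work

**Theory of ICL.** Shen et al. [2025] analyze the training of linear attention on nearly isotropic multiclass mixtures. Rysmakhanov et al. [2026] treat binary logistic tasks by the cavity method. They predict the test logit from the trace and Frobenius norm of the learned matrix, with finite pre-training acting as extra noise. Lemma D.1 is an exact statement in the same spirit for our model.

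**Classification with many classes.** Abramovich and Pensky [2019] study the separation needed among a growing number of Gaussian classes. Thrampoulidis et al. [2020] give asymptotics for the class-averaging rule. Sorscher et al. [2022] relate few-shot error to the participation ratio of within-class variability. These works do not train an attention matrix. Our two ranks are centered versions of those used by Bartlett et al. [2020] for regression.

**Implicit bias.** Gradient descent on separable data converges in direction to a max-margin solution [Soudry et al., 2018, Lyu and Li, 2020, Ji et al., 2020]. Frei and Vardi [2025] applied this to binary ICL by bounding the trace and Frobenius norm through the KKT conditions, and we follow that starting point. Magen and Vardi [2025] allowed weak training signals in the binary case and showed that polylogarithmically many tasks suffice at strong signal. Their dependence on the number of tasks is a precursor of our parameter $m$. The closest work is Yoon and Yun [2026], whose model and training objective we use unchanged.

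## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathrm{sr}(D)=\|D\|_F^2/\|D\|^2$. The symbols $\wedge,\vee$ denote minimum and maximum. The letters $c,C$ are positive absolute constants that may change between occurrences, and $a=b\pm e$ means $|a-b|\le e$.

For a nonzero $D\in\mathbb R^{K\times d}$, define
$$R(D)^2=\frac{\|D\|_F^2}{K},\quad A(D)=DD^\top-R(D)^2I_K,\quad r_{\rm op}(D)=\frac{\|D\|_F^2}{\|A(D)\|},\quad r_F(D)=\frac{\|D\|_F^4}{\|A(D)\|_F^2}.$$
Both ranks are infinite for an isotropic spectrum. We have $\|A\|\le\|D\|^2\le R^2+\|A\|$ and $\|A\|^2\le\|A\|_F^2=\mathrm{Tr}(ADD^\top)\le\|A\|\|D\|_F^2$. Hence
$$\mathrm{sr}\le r_{\rm op}\le r_F\le r_{\rm op}^2,\qquad \frac1{\mathrm{sr}}\le\frac1K+\frac1{r_{\rm op}}.\tag{1}$$

### 2.1 In-context Multiclass Classification

A prompt has $n$ labeled examples and a query $x$ of class $k^\star$. Let $\hat\mu_k$ be the sum of the examples with label $k$, divided by $n$. In the parametrization of Yoon and Yun [2026], linear attention with key–query matrix $W\in\mathbb R^{d\times d}$ outputs the scores $\hat y_k=\hat\mu_k^\top Wx$. For a nonempty set $J\subseteq[K]\setminus\{k^\star\}$ of competitors, let
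$$\mathrm{Err}_J(W)=\mathbb P\big(\hat y_k\ge\hat y_{k^\star}\text{ for some }k\in J\big),$$
where the probability is over a fresh test task. When $J$ contains all competitors this is the test error, written $\mathrm{Err}(W)$.

### 2.2 Data Generation and Training Process

**Definition 2.1** (Yoon and Yun, 2026). Let $d\ge K\ge2$. A task with diagonal spectrum $D\in\mathbb R^{K\times d}$ has as class centers $\mu_1,\dots,\mu_K$ the rows of $UDV^\top$, where $U\in\mathbb O(K)$ and $V\in\mathbb O(d)$ are independent Haar matrices. The label counts $S_k\ge1$ and the query class are prescribed. Each example, and the query, equals its class center plus independent $\mathcal N(0,I_d)$ noise.

Training uses $B$ independent tasks with spectrum $\Sigma\ne0$ and $S_\star$ examples per class. It runs gradient descent on the average cross-entropy of the query scores. Writing $x_\tau$ for the query of task $\tau$, the max-margin matrix is
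$$W_{MM}=\arg\min\|W\|_F^2\quad\text{s.t.}\quad(\hat\mu_{\tau,k_\tau^\star}-\hat\mu_{\tau,k})^\top Wx_\tau\ge1\quad\forall\tau,\ k\ne k^\star_\tau.\tag{2}$$

The test task has spectrum $\Lambda\neq0$, with $\lambda_1=\|\Lambda\|$. Without an argument, $R,A,r_{\rm op},r_F$ refer to $\Lambda$. For the test prompt we put $S=S_{k^\star}$ and $\rho_k=S_k/S$.

### 2.3 Assumptions

Fix $\delta\in(0,1/2]$. Let $\ell=\log(BK/\delta)$ and $R_0=R(\Sigma)$, and define
$$\gamma^2=\frac{(1-1/K)\,R_0^4}{(R_0^2+d)(R_0^2+d/S_\star)},\qquad \kappa^2=\frac{\ell\wedge K}{r_{\rm op}(\Sigma)}+\frac{\ell}{\gamma^2d}.$$

**Assumption 2.2.** $\kappa\le\kappa_0$, for a sufficiently small absolute constant $\kappa_0>0$.

Training enters our bounds through two numbers,
$$m=\Big(\frac1d+\frac1{B\gamma^2}\Big)^{-1},\qquad T=\frac{\gamma^2d^2}{m\ell^2}\ \ge\ \frac{\gamma^2d}{\ell^2}.$$

Yoon and Yun assume $\mathrm{sr}(\Sigma)\ge c_sK$, $\|\Sigma\|^2\ge c_\sigma d$ and $K\ge C_K\log^2(B^2K^2/\delta)$, with $C_K$ sufficiently large. These give $\gamma\asymp1$ and $\kappa^2\lesssim1/C_K$, so they imply Assumption 2.2. In their regime, $m\asymp B\wedge d$ and $T\gtrsim d/\ell^2$. Assumption 2.2 also permits $\mathrm{sr}(\Sigma)\asymp\ell$, weak signals, and any $K\ge2$ when $\Sigma$ is close to isotropic.

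## 3 Main Results

### 3.1 Implicit Bias of the Pre-trained Transformer

**Theorem 3.1.** *Under Assumption 2.2, the following holds with probability at least $1-\delta$ over training. Problem (2) is feasible, $\mathrm{Tr}\,W_{MM}>0$, and*
$$\frac{(\mathrm{Tr}\,W_{MM})^2}{\|W_{MM}\|_F^2}=(1\pm C\kappa)\,m,\qquad \mathrm{sr}(W_{MM})\ge c\,(m\wedge T).$$

The earlier lower bound on the first ratio is of order $d/\xi^2$, where $\xi\asymp(d/B)\vee\ell^2$. For $B\le d/\ell^2$ this is $B^2/d$, whereas the true order in that regime is $B$.

Feasibility alone makes small-step gradient descent converge in direction to $W_{MM}$. Appendix A recalls the known argument, so the condition on dual variables in Assumption B.2 of Yoon and Yun is not needed.

**All statements below about $W_{MM}$ hold on the event of Theorem 3.1, simultaneously for all test parameters.**

### 3.2 Necessary and Sufficient Conditions for Balanced Prompts

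**Theorem 3.2.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Suppose every class has $S$ test examples, and let $e^{-(K\wedge T)}\le\epsilon\le\epsilon_0$. With $t=\log(1/\epsilon)$ and $L=\log(K/\epsilon)$, consider*
$$r_F\ge aL,\qquad r_{\rm op}\ge a\sqrt{Lt},\qquad m\ge aL,\qquad R^2\ge a\frac{dL}{m},\qquad S\ge a\frac{d^2L}{mR^4}.$$
*If all five conditions hold with $a=C$, then $\mathrm{Err}(W_{MM})\le\epsilon$. If one of them fails with $a=c$, then $\mathrm{Err}(W_{MM})>\epsilon$.*

By (1), $\mathrm{sr}(\Lambda)\ge CL$ implies both geometric conditions. The table compares the theorem with Corollary 3.2 of Yoon and Yun, under their training assumptions.

| | Yoon and Yun (sufficient) | Theorem 3.2 (necessary and sufficient) |
|---|---|---|
| Geometry | $\mathrm{sr}(\Lambda)\gtrsim\sqrt{KL}\vee\xi KL/\sqrt d$ | $r_F\gtrsim L$ and $r_{\rm op}\gtrsim\sqrt{Lt}$ |
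| Tasks | $B\gtrsim d$ | $B\wedge d\gtrsim L$ |
| Signal | $R^2\gtrsim\xi^2L^2K/\mathrm{sr}(\Lambda)$ | $R^2\gtrsim(1+d/B)L$ |
| Examples per class | $S\gtrsim\xi^2L^2d/R^4$ | $S\gtrsim(1+d/B)Ld/R^4$ |

### 3.3 Matching Bounds under Test Label Imbalance

Given a competitor set $J$ and a target $\epsilon$, now let $t=\log(1/\epsilon)$ and $L=\log(|J|/\epsilon)$. For $n,\rho>0$, define
$$\nu_n(\rho)=\frac1n\Big(1+\frac d{R^2}\Big)\Big(\rho^2+\frac{\rho d}{SR^2}\Big),\qquad V_n(\rho)=\frac{\rho^2}{r_F}+\nu_n(\rho),\qquad \Xi_n=L\Big(V_n(\rho)+\frac{\rho^2t}{r_{\rm op}^2}\Big).$$
Our main theorem shows that the single number $\Xi_m$ decides whether the target is met.

**Theorem 3.3.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for every $J$, every $\rho\ge1$ and every $\epsilon\in(0,1/2]$.*

*(a) If $\rho_k\le\rho$ for all $k\in J$ and $(1+t/T)\,\Xi_m\le c$, then $\mathrm{Err}_J(W_{MM})\le\epsilon$.*

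*For the converses, suppose that $\rho_k\ge\rho$ for all $k\in J$, that $e^{-K}\le\epsilon\le\epsilon_0$, and that $\rho^2L\le2d$.*

*(b) If $\Xi_m\ge C$, then $\mathrm{Err}_J(W_{MM})>\epsilon$.*

*(c) If $\Xi_d\ge C$, then $\mathrm{Err}_J(W)>\epsilon$ for every $W\in\mathbb R^{d\times d}$.*

A count disadvantage $\rho$ therefore multiplies the required $r_F$, $m$ and $R^2$ by $\rho^2$, and the required $r_{\rm op}$ and $SR^4$ by $\rho$. By (c), once $B\gamma^2\ge d$ and $t\le T$, no other matrix improves these requirements by more than a constant factor.

Taking one competitor gives the quantity bounded by Yoon and Yun.

**Corollary 3.4** (Pairwise error exponent). *Fix $k\ne k^\star$, let $\rho=1\vee\rho_k$, and put*
$$E=\frac{r_F}{\rho^2}\wedge\frac{r_{\rm op}}{\rho}\wedge\frac m{\rho^2}\wedge\frac{mR^2}{\rho^2d}\wedge\frac{mSR^4}{\rho d^2}.$$
*Then $\mathrm{Err}_{\{k\}}(W_{MM})\le2e^{-c(E\wedge T)}$. If $\rho_k\ge1$ and $1\vee E\le c(K\wedge d/\rho^2)$, then also $\mathrm{Err}_{\{k\}}(W_{MM})\ge ce^{-CE}$.*

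To compare, write $r=\mathrm{sr}(\Lambda)$. The exponent in Theorems 3.1 and 3.3 of Yoon and Yun is, up to constants, $E_0=\frac{r^2}{\rho^2K}\wedge X_1^2\wedge X_1\wedge X_2\wedge X_3$, where
$$X_1=\frac{\sqrt d\,r}{\rho\xi K},\qquad X_2=\frac{R\sqrt{r/K}}{\rho\xi},\qquad X_3=\frac{R^2\sqrt S}{\xi\sqrt{\rho d}}.$$
The first two entries of $E$ are at least $r/\rho^2$. Under their assumptions $m\wedge T\gtrsim d/\xi$, so the other three entries are at least of order $\xi X_1^2,\ \xi X_2^2,\ \xi X_3^2$, and $T\gtrsim\xi X_1^2$. Therefore
$$E\wedge T\ \gtrsim\ \frac Kr\,E_0\ \wedge\ \xi E_0^2 .$$
Their bounds are informative only when $E_0\gtrsim1$, so Corollary 3.4 implies both.

### 3.4 The Exact Threshold for Many Classes

Let $g\sim\mathcal N(0,I_K)$ and $\zeta_k\sim\mathcal N(0,1)$ be independent, and set
$$\mathcal V_k=\rho_k^2\frac{\|Ag\|^2}{\|\Lambda\|_F^4}+\nu_m(\rho_k),\qquad\mathcal Z=\max_{k\ne k^\star}\sqrt{\mathcal V_k}\,\zeta_k.$$

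**Theorem 3.5.** *Consider a sequence of problems with $K\to\infty$, $\kappa\to0$ and $T\to\infty$. Let $\rho=\max_{k\in[K]}\rho_k$, and suppose $V_m(\rho)\to0$ and $\rho^2\log K=o(d)$. Then for every fixed $s\in(0,1)$,*
$$\mathbb P(\mathcal Z>1+s)-o(1)\le\mathrm{Err}(W_{MM})\le\mathbb P(\mathcal Z>1-s)+o(1).$$
*If in addition $\rho_k=\rho$ for all $k\ne k^\star$ and $\rho^2\log K/r_{\rm op}^2\to0$, then*
$$\mathrm{Err}(W_{MM})\to\begin{cases}0&\text{if }\limsup 2V_m(\rho)\log K<1,\\ 1&\text{if }\liminf 2V_m(\rho)\log K>1.\end{cases}$$

## 4 Proof Sketch

**Training.** Let $G$ be the uniform average of the normalized constraint matrices in (2). All constraints have nearly the same margin under $G$. A multiple of $G$ is therefore feasible, while $\langle W_{MM},G\rangle\ge1$. These two facts determine $\|W_{MM}\|_F$, and the KKT conditions then determine the trace. For the operator norm, we bound the dual weight of each task and show that no direction correlates with many tasks.

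**Testing.** By rotation invariance, any matrix $W$ acts on the query as a deflection through a random angle $\chi$ in a uniformly random direction. For $W_{MM}$, Theorem 3.1 gives $d\cos^2\chi\approx m$. Given the deflected query, the competitor scores are scaled coordinates of a uniform point on a sphere, plus independent Gaussians. We can thus study their maximum directly, in both directions.

**The two ranks.** Let $a$ be the row of $U$ belonging to the query class. Anisotropy affects the competitors through $\|Aa\|$. Its typical size is set by $r_F$. With probability $e^{-\Theta(t)}$, the vector $a$ leans toward the leading eigenvector of $A$, and this produces the term $t/r_{\rm op}^2$. That event is shared by all competitors, which explains the requirement $r_{\rm op}\gtrsim\sqrt{Lt}$ in place of $r_{\rm op}\gtrsim L$.

## 5 Examples and Discussion

Work in the setting of Theorem 3.5, with a fixed $\rho\ge1$ and $\rho_k=\rho$ for every competitor. For the first two examples, suppose $\nu_m(\rho)\log K\to0$, so that only geometry matters. Both spectra have stable rank $r\le K/2$.

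**Flat spectrum.** Take $r$ equal nonzero singular values. Then $1/r_F=1/r_{\rm op}=1/r-1/K$, and the error passes from $1$ to $0$ at $r=2\rho^2\log K$.

**Spiked spectrum.** Take $\lambda_1^2=\|\Lambda\|_F^2/r$ and all other singular values equal, as in the experiments of Yoon and Yun. Then $\|Ag\|^2/\|\Lambda\|_F^4=(1/r-1/K)^2(g_1^2+O_P(1/K))$. For $r=s\rho\sqrt{2\log K}$ with $s>0$ fixed, Theorem 3.5 gives
$$\mathrm{Err}(W_{MM})\to\mathbb P(|g_1|>s).$$

At $r=\lceil(\log K)^{3/4}\rceil$, the flat spectrum has error tending to $1$ and the spiked spectrum has error tending to $0$. The stable rank and the norm together therefore do not determine generalization.

**Number of tasks.** Suppose instead that $r_F\gg\log K$ and $R^2\gg d$. Then $V_m(\rho)=(1+o(1))\rho^2/(B\gamma^2)+o(1/\log K)$, so the transition occurs at $B=2\rho^2\gamma^{-2}\log K$.

## 6 Conclusion and Future Directions

We characterized when max-margin linear attention classifies a multiclass Gaussian mixture in context. Two effective ranks describe the test geometry, and one effective dimension $m$ describes pre-training.

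The characterization has limits. The non-asymptotic bounds match only for $\log(1/\epsilon)\le K\wedge T$, for $\rho^2L\le2d$, and against competitors at least as frequent as the query class. The factor $1+t/T$ may be an artifact of our operator-norm bound. The lower bounds concern this linear attention model and not arbitrary classifiers. Training sets that violate Assumption 2.2, finite training time and softmax attention remain open.

## References

F. Abramovich and M. Pensky. Classification with many classes: challenges and pluses. *J. Multivariate Anal.*, 2019.

R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

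S. Frei and G. Vardi. Trained transformer classifiers generalize and exhibit benign overfitting in-context. *ICLR*, 2025.

S. Frei, G. Vardi, P. Bartlett and N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*, 2023.

Z. Ji, M. Dudík, R. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

R. Magen and G. Vardi. Transformers are almost optimal metalearners for linear classification. *NeurIPS*, 2025.

A. Rysmakhanov, M. Letey, Y. M. Lu, J. Zavatone-Veth and C. Pehlevan. In-context classification: Calibration and noise in linear attention with softmax readout. arXiv:2610.17061, 2026.

W. Shen, R. Zhou, J. Yang and C. Shen. On the training convergence of transformers for in-context classification of Gaussian mixtures. *ICML*, 2025.

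B. Sorscher, S. Ganguli and H. Sompolinsky. Neural representational geometry underlies few-shot concept learning. *PNAS*, 2022.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

C. Thrampoulidis, S. Oymak and M. Soltanolkotabi. Theoretical insights into multiclass classification: A high-dimensional asymptotic view. *NeurIPS*, 2020.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Yoon and C. Yun. Transformers can learn multiclass classification in-context: Isotropy governs generalization. *NeurIPS*, 2026. arXiv:2612.12209.

## A Convergence in Direction

This argument is due to Ji et al. [2020]. Suppose (2) is feasible. The loss $\mathcal L$ is positive, convex and $\beta$-smooth for some $\beta$, with infimum $0$. For step size at most $1/\beta$, the iterates therefore satisfy $\mathcal L(W_n)\to0$ and $\|W_n\|_F\to\infty$, and the increments $\Delta_n=W_{n+1}-W_n$ are square summable.

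Let $\Gamma=1/\|W_{MM}\|_F$ and $\bar W=\Gamma W_{MM}$, and fix $s>0$. Every $W$ has some margin at most $\Gamma\|W\|_F$. So, for large $\|W\|_F$,
$$\mathcal L\big((1+s)\|W\|_F\bar W\big)\le Ke^{-(1+s)\Gamma\|W\|_F}\le B^{-1}\log\big(1+e^{-\Gamma\|W\|_F}\big)\le\mathcal L(W).$$
By convexity, for large $n$,
$$(1+s)\langle\Delta_n,\bar W\rangle\ge\frac{\langle\Delta_n,W_n\rangle}{\|W_n\|_F}\ge\|W_{n+1}\|_F-\|W_n\|_F-\frac{\|\Delta_n\|_F^2}{2\|W_n\|_F}.$$
Summing gives $\liminf\langle W_n,\bar W\rangle/\|W_n\|_F\ge1/(1+s)$. Let $s\to0$. ∎

## B Concentration and Anti-concentration

Call $h\in\mathbb R^n$ *standard* if it is $\mathcal N(0,I_n)$ or uniform on the sphere of radius $\sqrt n$. The first lemma collects known inequalities. See Vershynin [2018, Theorems 2.8.1, 3.4.6, 4.6.1 and 6.2.1], and Frei and Vardi [2025] for Hanson–Wright on the sphere.

**Lemma B.1.** *Let $h$ be standard, let $v$ and $H$ be fixed, and let $t\ge1$. Each of the following has probability at least $1-Ce^{-t}$.*

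1. *$|\langle v,h\rangle|\le C\|v\|\sqrt t$.*
2. *$|h^\top Hh-\mathrm{Tr}\,H|\le C(\|H\|_F\sqrt t+\|H\|t)$. Applied to $H^\top H$, this gives $\|Hh\|\le C(\|H\|_F+\|H\|\sqrt t)$.*
3. *A sum of $s$ independent centered variables of sub-exponential norm at most $b$ has absolute value at most $Cb(\sqrt{st}+t)$.*
4. *A matrix with $s$ independent standard rows has norm at most $C(\sqrt s+\sqrt n+\sqrt t)$.*

We also use the inequality of Carbery and Wright [2001, Theorem 8] in degree two. For a standard Gaussian vector $g$, a fixed vector $w$ and $s>0$, it states that
$$\mathbb P\big(\|w+Hg\|^2<s^2(\|w\|^2+\|H\|_F^2)\big)\le Cs.\tag{3}$$

**Lemma B.2.** *Let $h\in\mathbb R^n$ be standard.*

1. *If $n\ge C$, then $\|w+Hh\|^2\ge c(\|w\|^2+\|H\|_F^2)$ with probability at least $0.99$.*
2. *For nonempty $J\subseteq[n]$ and $u\ge0$, $\ \mathbb P(\max_{k\in J}h_k\ge u)\ge c(1\wedge|J|e^{-4u^2})-e^{-n/2}$.*

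*Proof.* Write $h=g$ or $h=\sqrt n\,g/\|g\|$. With probability at least $0.995$, $\|H(h-g)\|\le C\|H\|_F/\sqrt n$. Together with (3), this gives part 1.

For part 2, note that $g_k\ge2u$ and $\|g\|\le2\sqrt n$ imply $h_k\ge u$. The $g_k$ are independent, $\mathbb P(g_k\ge2u)\ge ce^{-4u^2}$, and $\mathbb P(\|g\|>2\sqrt n)\le e^{-n/2}$. ∎

## C Analysis of the Max-Margin Solution

We prove Theorem 3.1. Assumption 2.2 gives $\sqrt{\ell/d}\le\kappa\gamma\le\kappa$. We apply parts 1–3 of Lemma B.1 at level $t=C\ell$ to $O(B^2K^2)$ events, with total failure probability at most $\delta/2$.

### C.1 Inner Products within a Task

Put $X^2=R_0^2+d$ and $Y^2=\frac K{K-1}(R_0^2+d/S_\star)$, so that $\gamma=R_0^2/(XY)$. In one task,
$$\langle\mu_j,\mu_k\rangle-R_0^2\mathbf 1_{j=k}=(UA(\Sigma)U^\top)_{jk}.$$
This entry is always at most $R_0^2K/r_{\rm op}(\Sigma)$ in absolute value. By Lemma B.1(2) and polarization, it is also at most $CR_0^2\big(\sqrt{\ell/r_F(\Sigma)}+\ell/r_{\rm op}(\Sigma)\big)$. By (1), the smaller of these bounds is at most $C\kappa R_0^2$.

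The class averages are $\bar\mu_k=K\hat\mu_k=\mu_k+z_k/\sqrt{S_\star}$, and the query is $x=\mu_{k^\star}+z_0$, with independent standard Gaussian vectors $z_0,\dots,z_K$. Lemma B.1 gives $|\langle\mu_j,z_k\rangle|\le CR_0\sqrt\ell$ and $\langle z_j,z_k\rangle=d\mathbf 1_{j=k}\pm C\sqrt{d\ell}$. Consequently
$$\|x\|^2=(1\pm C\kappa)X^2,\qquad\frac{\langle\bar\mu_j,\bar\mu_k\rangle}{Y^2}=\frac{K-1}K\mathbf 1_{j=k}\pm C\kappa,\qquad\frac{\langle\bar\mu_k,x\rangle}{R_0^2}=\mathbf 1_{k=k^\star}\pm C\kappa.$$
For the last estimate, each noise term is at most $C\sqrt{\ell/d}\,XY\le C\kappa R_0^2$.

Define $v_\tau=x_\tau/X$ and, for $k\ne k_\tau^\star$, $u_{\tau k}=(\bar\mu_{\tau,k_\tau^\star}-\bar\mu_{\tau,k})/Y$. Let $u_\tau$ be the average of the $K-1$ vectors $u_{\tau k}$. Then
$$\begin{gathered}\|v_\tau\|^2=1\pm C\kappa,\qquad\langle u_{\tau k},v_\tau\rangle=(1\pm C\kappa)\gamma,\\ \langle u_{\tau k},u_{\tau j}\rangle=\tfrac{K-1}K(1+\mathbf 1_{j=k})\pm C\kappa,\qquad\langle u_{\tau k},u_\tau\rangle=1\pm C\kappa.\end{gathered}\tag{4}$$
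The theorem is scale invariant, so we may study the minimum-norm matrix $W$ satisfying all constraints $u_{\tau k}^\top Wv_\tau\ge1$.

Rotating each task by its own independent Haar matrix preserves both its law and (4). We condition on the unrotated tasks and use only these rotations from now on.

### C.2 Trace and Frobenius Norm

Comparing a max-margin solution with a uniform average of the data is an idea used by Frei et al. [2023] for nearly orthogonal samples. Here let $G=B^{-1}\sum_\sigma u_\sigma v_\sigma^\top$ and $b=1/B+\gamma^2/d=\gamma^2/m$.

Given task $\tau$, the variables $\langle u_{\tau k},u_\sigma\rangle\langle v_\sigma,v_\tau\rangle$ for $\sigma\ne\tau$ are independent. As products of two sub-Gaussian variables, they have sub-exponential norm at most $C/d$. Their means are $\langle u_{\tau k},v_\tau\rangle\langle u_\sigma,v_\sigma\rangle/d=(1\pm C\kappa)\gamma^2/d$. By (4) and Lemma B.1(3), for all $\tau,k$,
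$$u_{\tau k}^\top Gv_\tau=(1\pm C\kappa)\Big(\frac1B+\frac{B-1}B\cdot\frac{\gamma^2}d\Big)\pm C\,\frac{\sqrt{B\ell}+\ell}{Bd}=(1\pm C\kappa)b.$$
The last step uses $\ell/d\le\kappa^2$ and $\sqrt{\ell/B}/d\le\kappa\gamma/\sqrt{Bd}\le\kappa b$.

Thus $G/((1-C\kappa)b)$ is feasible. Averaging the display over $\tau,k$ gives $\|G\|_F^2=(1\pm C\kappa)b$. Averaging the constraints gives $1\le\langle W,G\rangle\le\|W\|_F\|G\|_F$. Together these yield
$$\|W\|_F^2=(1\pm C\kappa)\,m/\gamma^2.\tag{5}$$

By the KKT conditions, $W=\sum\alpha_{\tau k}u_{\tau k}v_\tau^\top$, where the $\alpha_{\tau k}\ge0$ vanish off the active constraints. Taking the inner product with $W$ gives $\sum\alpha_{\tau k}=\|W\|_F^2$. Taking the trace and using (4) gives $\mathrm{Tr}\,W=(1\pm C\kappa)\gamma\|W\|_F^2$. With (5), this proves the first assertion.

### C.3 Operator Norm

Let $\alpha_\tau=\sum_k\alpha_{\tau k}$. By Lemma B.1(1), inner products between normalized vectors of different tasks are at most $C\sqrt{\ell/d}$ in absolute value. If $\alpha_\tau>0$, choose an active constraint $(\tau,k)$. Since $\langle u_{\tau k},u_{\tau j}\rangle\ge\frac12-C\kappa$ for every $j$,
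$$1=u_{\tau k}^\top Wv_\tau\ge\frac{\alpha_\tau}4-\frac{C\ell}d\|W\|_F^2.$$
Hence $\max_\tau\alpha_\tau\le C(1+\ell\|W\|_F^2/d)$.

Next we take a union bound over supports, as in the restricted isometry proof of Baraniuk et al. [2008]. Let $s=\lceil d/\ell\rceil$. Select at most $s$ distinct tasks, and from each one a vector $w_\tau$ among $v_\tau$ and the $u_{\tau k}$. There are at most $(BK+1)^s\le e^{4d}$ selections. By Lemma B.1(4) at level $t=6d$, all of them satisfy $\|\sum w_\tau w_\tau^\top\|\le C$, except with probability $Ce^{-2d}\le\delta/2$.

For unit vectors $p,q$, put $b_\tau=\max_k|\langle p,u_{\tau k}\rangle\langle q,v_\tau\rangle|$. By Cauchy–Schwarz, the $s$ largest $b_\tau$ sum to at most $C$. Each remaining one is then at most $C/s$. Therefore
$$p^\top Wq\le\sum_\tau\alpha_\tau b_\tau\le C\max_\tau\alpha_\tau+\frac Cs\|W\|_F^2\le C\Big(1+\frac\ell d\|W\|_F^2\Big).$$
By (5), $\mathrm{sr}(W)\ge c\big(\|W\|_F^2\wedge d^2/(\ell^2\|W\|_F^2)\big)\ge c(m\wedge T)$. ∎

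## D Proof of Theorem 3.3

### D.1 Reduction to a Random Deflection

Fix $W\ne0$. Let $p$ be a uniform unit vector in $\mathbb R^d$ and let $\chi$ be the angle between $p$ and $Wp$. Put $m_\chi=d\cos^2\chi$ and $\omega=|\tan\chi|$, so that $1+\omega^2=d/m_\chi$.

Independently, take a uniform unit vector $a\in\mathbb R^K$ and $z\sim\mathcal N(0,I_d)$. Set $\mu=\Lambda^\top a$, $x=\mu+z$ and $P=I_K-aa^\top$. Given these, let $q$ be a uniform unit vector in $x^\perp$. With $\varsigma$ the sign of $\cos\chi$, define
$$y=\varsigma x+\omega\|x\|q,\qquad f=P\Lambda y=\varsigma(PAa+P\Lambda z)+\omega\|x\|P\Lambda q.$$
If $\cos\chi=0$, take $y=q$ and $f=P\Lambda q$ instead. Finally, take independent $g_k\sim\mathcal N(0,1)$ and an independent vector $(h_k)_{k\ne k^\star}$, uniform on the sphere of radius $\sqrt{K-1}$.

**Lemma D.1.** *After multiplication by a common positive random factor, the test scores have the joint law of*
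$$Z_\star=\frac{\langle\mu,y\rangle}{R^2}+\frac{\|y\|}{R^2\sqrt S}\,g_{k^\star},\qquad Z_k=\frac{\rho_k\|f\|}{R^2\sqrt{K-1}}\,h_k+\frac{\sqrt{\rho_k}\,\|y\|}{R^2\sqrt S}\,g_k\quad(k\ne k^\star).$$

*Proof.* Generate the task with $V=I$ and then rotate it, noise included, by a Haar matrix $V$. Before rotation the centers are $\mu_k=\Lambda^\top U^\top e_k$, and the query is $x$ with $a=U^\top e_{k^\star}$. The scores are proportional to $\rho_k\langle\mu_k+z_k/\sqrt{S_k},\,V^\top WVx\rangle$, with independent standard Gaussian $z_k$.

Given the unrotated task, $p=Vx/\|x\|$ is uniform. Given $p$ as well, $V^\top$ restricts to a uniformly random isometry from $p^\perp$ to $x^\perp$. So $V^\top WVx=\|Wp\|(x\cos\chi+\|x\|q\sin\chi)$, which is almost surely a positive multiple of $y$.

The conditional law of $(\chi,q)$ depends on the unrotated task only through $x$. Hence, given $(a,z,\chi,q)$, the other rows of $U$ still form a uniform orthonormal basis of $a^\perp$, and the $z_k$ are still independent Gaussians. It follows that $(\langle\mu_k,y\rangle)_{k\ne k^\star}$ is uniform on the sphere of radius $\|f\|$, and that $\langle z_k,y\rangle=\|y\|g_k$. ∎

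When $\cos\chi\neq0$ we will use $\|y\|^2=(1+\omega^2)\|x\|^2$, $\|\mu\|^2=R^2+a^\top Aa$, and the identity
$$\frac{\rho^2}{R^2}+\frac{\rho^2\omega^2(R^2+d)}{dR^2}+\frac{\rho(1+\omega^2)(R^2+d)}{SR^4}=\nu_{m_\chi}(\rho)-\frac{\rho^2}d.\tag{6}$$

### D.2 Upper Bound

**Lemma D.2.** *Suppose $t\ge1$, $\rho_k\le\rho$ on $J$, $\cos\chi>0$ and $\Xi_{m_\chi}\le c$. Then the error against $J$, conditional on $\chi$, is at most $Ce^{-t}$.*

*Proof.* Write $\Xi=\Xi_{m_\chi}$. The hypothesis implies $t\le r_{\rm op}\wedge d$. By Lemma B.1, all the following estimates hold together with probability at least $1-Ce^{-t}$.

First, $|a^\top Aa|\le CR^2(\sqrt{t/r_F}+t/r_{\rm op})$, so $\|\mu\|\le CR$ and $\|x\|^2\le C(R^2+d)$. Also $|\langle\mu,z\rangle|\le CR\sqrt t$, $|\langle\mu,q\rangle|\le CR\sqrt{t/d}$ and $|g_{k^\star}|\le C\sqrt t$. By (6) at $\rho=1$,
$$|Z_\star-1|\le C\Big(\sqrt{tV_{m_\chi}(1)}+t/r_{\rm op}\Big)\le C\sqrt\Xi.\tag{7}$$

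For the competitors, (1) gives $\lambda_1^2t\le R^2(t+K)$. Thus
$$\|Aa\|\le C\sqrt KR^2\Big(\frac1{\sqrt{r_F}}+\frac{\sqrt t}{r_{\rm op}}\Big),\qquad\|\Lambda z\|\vee\sqrt d\,\|\Lambda q\|\le CR(\sqrt K+\sqrt t).$$
A union bound over $J$ gives $\max_J|g_k|\le C\sqrt L$ and $\max_J|h_k|\le C\sqrt{L\wedge K}$. Since $(1+\sqrt{t/K})\sqrt{L\wedge K}\le2\sqrt L$, the triangle inequality for $f$ and (6) give $\max_JZ_k\le C\sqrt\Xi$. For small $\Xi$ this is less than $Z_\star$. ∎

*Proof of Theorem 3.3(a).* It suffices to prove the bound $Ce^{-t}$ for $t\ge1$. Indeed, adding a constant to $t\ge\log2$ changes $(1+t/T)\Xi_m$ by at most a constant factor.

Let $W=W_{MM}$ and $\theta=1+t/T$. Since $\Xi_m\ge t/m$, we have $\theta t\le cm$. Theorem 3.1 gives $t/\mathrm{sr}(W)\le C\theta$. By Lemma B.1(2), with probability at least $1-Ce^{-t}$,
$$d\,p^\top Wp\ge\mathrm{Tr}\,W-C\sqrt{\theta t}\,\|W\|_F\ge\tfrac12\mathrm{Tr}\,W,\qquad d\|Wp\|^2\le C\theta\|W\|_F^2.$$
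On this event $\cos\chi>0$ and $m_\chi\ge m/(C\theta)$. Hence $\Xi_{m_\chi}\le C\theta\,\Xi_m$, and Lemma D.2 applies. ∎

### D.3 Lower Bounds

**Lemma D.3.** *There are absolute constants $K_0,C_1$ with the following property. Suppose $K\ge K_0$, $1\le t\le K$, $\rho^2L\le2d$ and $\rho_k\ge\rho$ on $J$. If $\Xi_{m_\chi}\ge C_1$, where $\Xi_0=\infty$, then the error against $J$, conditional on $\chi$, is at least $ce^{-t/2}$.*

*Proof.* If $\cos\chi=0$, symmetry gives $Z_\star\le0\le Z_k$ with probability at least $1/4$, for any fixed $k\in J$. So assume $\cos\chi\ne0$.

We will choose a small $c_1\le1/16$, and then large $C_1$ and $K_0\ge1/c_1$. The constants $c,C$ below do not depend on these choices. Put $t'=(1\vee c_1t)\wedge r_{\rm op}$, so that $1\le t'\le c_1K$.

*Step 1: the center of the query class.* Let $e$ be a unit eigenvector of $A$ with $\|Ae\|=\|A\|$, and let $\alpha=\langle a,e\rangle$. By Lemmas B.2(2) and B.1(1), the event $t'\le K\alpha^2\le Ct'$ has probability at least $ce^{-4t'}\ge ce^{-t/4}$.

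Condition on such an $\alpha$, and note that $\alpha^2\le Cc_1\le1/2$. Then $a=\alpha e+\sqrt{1-\alpha^2}\,a'$, where $a'$ is a uniform unit vector in $e^\perp$. The trace of $A$ on $e^\perp$ has absolute value $\|A\|$. Lemmas B.1(2) and B.2(1) show that, with probability at least $0.9$,
$$|a^\top Aa|\le\alpha^2\|A\|+\frac{C\|A\|_F}K,\qquad\|Aa\|^2\ge c\Big(\alpha^2\|A\|^2+\frac{\|A\|_F^2}K\Big),\qquad\|\mu\|^2\ge cR^2.$$
Since $t'\le r_{\rm op}$, the first bound gives $\|\mu\|^2\le CR^2$. The first two give $(a^\top Aa)^2\le C(\alpha^2+1/K)\|Aa\|^2\le\|Aa\|^2/2$. Therefore
$$\|PAa\|^2\ge cKR^4\Big(\frac{t'}{r_{\rm op}^2}+\frac1{r_F}\Big),\qquad\|P\Lambda\|_F^2=KR^2-\|\mu\|^2\ge\frac{KR^2}2.$$

*Step 2: noise and deflection.* Given such an $a$, the same lemmas show that, with probability at least $0.9$ over $z$,
$$|\langle\mu,z\rangle|\le CR,\qquad\|x\|^2\ge c(R^2+d),\qquad\|P\Lambda x\|^2\ge c(\|PAa\|^2+KR^2).$$
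Let $\Pi$ be the projection onto $x^\perp$. By symmetry and Lemma B.2(1), with probability at least $0.49$ over $q$,
$$\langle\mu,q\rangle\le0,\qquad\|f\|^2\ge c\big(\|P\Lambda x\|^2+\omega^2\|x\|^2\|P\Lambda\Pi\|_F^2/d\big).$$
On these events $\langle\mu,y\rangle/R^2\le C_2(1+1/R)$ for an absolute constant $C_2$. Define
$$b=\frac{\rho\|f\|}{R^2\sqrt{K-1}},\qquad b'=\frac{\sqrt\rho\,\|y\|}{R^2\sqrt S},\qquad\sigma^2=b^2+b'^2,\qquad u=\frac{C_2(1+1/R)}\sigma.$$

*Step 3: a bound on $u$.* We always have $\sigma^2\ge c(t'/r_{\rm op}^2+1/R^2)$, so $u^2\le C+C/\sigma^2$. There are three cases.

- If $\mathrm{sr}(\Lambda)<4$, then (1) gives $r_{\rm op}\le8$, so $\sigma^2\ge c$.
- If $t'=r_{\rm op}$, then $\sigma^2\ge c/t'\ge c/(1+c_1L)$.
- Otherwise $t'\ge c_1t$ and $\|P\Lambda\Pi\|_F^2\ge KR^2/2-\lambda_1^2\ge KR^2/4$. By (6),
$$L\sigma^2\ge cL\Big(\frac{\rho^2t'}{r_{\rm op}^2}+V_{m_\chi}(\rho)-\frac{\rho^2}d\Big)\ge c\,c_1(C_1-2).$$

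Taking $c_1$ small and then $C_1$ large gives $16u^2\le C+L/4$ in every case.

*Step 4: a competitor wins.* Suppose $b\ge b'$. An error occurs if $g_{k^\star}\le0$ and some $k\in J$ has $h_k\ge2u$ and $g_k\ge0$. If $b<b'$, exchange the roles of $h_k$ and $g_k$. By independence and Lemma B.2(2), the conditional probability of an error is at least
$$\tfrac14\Big(c\big(1\wedge|J|e^{-16u^2}\big)-e^{-(K-1)/2}\Big)\ge ce^{-t/4}.$$
Here we used $|J|e^{-L/4}\ge e^{-t/4}$, $t\le K$ and $K\ge K_0$. Multiplying by the probabilities from Steps 1 and 2 proves the lemma. ∎

*Proof of Theorem 3.3(b) and (c).* Since $K\ge t\ge\log(1/\epsilon_0)$, a small $\epsilon_0$ ensures $K\ge K_0$ and $\frac c2e^{-t/2}>\epsilon$.

The quantity $\Xi_n$ is decreasing in $n$, and $m_\chi\le d$. So Lemma D.3 gives (c) for $W\ne0$. For $W=0$ all scores tie and the error is $1$.

For (b), let $W=W_{MM}$. With probability at least $1/2$, Lemmas B.1(2) and B.2(1) give $d|p^\top Wp|\le\mathrm{Tr}\,W+C\|W\|_F$ and $d\|Wp\|^2\ge c\|W\|_F^2$. By Theorem 3.1 we then have $m_\chi\le C(1\vee m)$, and hence $\Xi_{m_\chi}\ge c(\Xi_m\wedge\Xi_1)$. Since $\Xi_1\ge L\ge\log(1/\epsilon_0)$, this exceeds $C_1$ for suitable constants in the theorem. Lemma D.3 gives $\mathrm{Err}_J\ge\frac c2e^{-t/2}>\epsilon$. ∎

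### D.4 Proofs of Theorem 3.2 and Corollary 3.4

For Theorem 3.2, take $\rho=1$ and let $J$ contain all competitors. Then $1+t/T\le2$ and $L\le2K\le2d$. Since $S\ge1$,
$$\Xi_m\asymp\frac L{r_F}+\frac{Lt}{r_{\rm op}^2}+\frac Lm+\frac{dL}{mR^2}+\frac{d^2L}{mSR^4}.$$
Apply parts (a) and (b) of Theorem 3.3.

For Corollary 3.4, take $J=\{k\}$, so that $L=t$. Then $\Xi_m\le Ct/E$ when $t\le E$, and $\Xi_m\ge t/E$ when $t\ge E$. Apply (a) with $t=c(E\wedge T)$; the claim is trivial if this is below $\log2$. Apply (b) with $t=C(1\vee E)$. ∎

## E Proof of Theorem 3.5

We use the notation of Appendix D.1. Write $X\simeq Y$ for $X=(1+o_P(1))Y$, uniformly in $k$ when an index $k$ is present.

**The true class.** Since $V_m(\rho)\to0$, both $m$ and $r_F$ diverge. By (1), so do $r_{\rm op}$ and $\mathrm{sr}(\Lambda)$. By Theorem 3.1, so does $\mathrm{sr}(W)$ for $W=W_{MM}$. Lemma B.1 then gives
$$d\,p^\top Wp\simeq\mathrm{Tr}\,W,\qquad d\|Wp\|^2\simeq\|W\|_F^2,\qquad\|x\|^2\simeq R^2+d.$$
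Hence $m_\chi\simeq m$, and $\cos\chi>0$ with probability tending to one. Applying (7) for each fixed $t$ shows that $Z_\star\simeq1$.

**The competitor variances.** Put $f_1=PAa$, $f_2=P\Lambda z$ and $f_3=\sqrt d\,P\Lambda q$, and let $\Pi$ project onto $x^\perp$. The matrices $P\Lambda$ and $P\Lambda\Pi$ have squared Frobenius norm in $[KR^2-2\lambda_1^2,\,KR^2]$. Their operator norms are at most $\lambda_1=o(\sqrt KR)$.

Apply Lemma B.1 conditionally on $a$, and then on $(a,z)$. This gives $\|f_2\|^2\simeq\|f_3\|^2\simeq KR^2$ and, for $i<j$,
$$|\langle f_i,f_j\rangle|\le O_P(\lambda_1)\|f_i\|=o_P(1)\|f_i\|\|f_j\|.$$

Write $a=g/\|g\|$, where $g\sim\mathcal N(0,I_K)$ is independent of the scalar noises in Lemma D.1. Then $(a^\top Aa)^2=O_P(\|A\|_F^2/K^2)$, while (3) gives $\|A\|_F^2=O_P(\|Ag\|^2)$. So $\|f_1\|^2\simeq\|Ag\|^2/K$, and
$$\|f\|^2\simeq\frac{\|Ag\|^2}K+KR^2+\frac{\omega^2(R^2+d)KR^2}d.$$
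Write $Z_k=b_kh_k+b_k'g_k$ as in Lemma D.1, and let $\sigma_k^2=b_k^2+b_k'^2$. By (6),
$$\sigma_k^2+\rho_k^2/d\simeq\mathcal V_k.\tag{8}$$

**The maximum.** Write $h=\sqrt{K-1}\,g'/\|g'\|$ for a new standard Gaussian vector $g'$. Then $\max_k|h_k-g_k'|=O_P(\sqrt{\log K/K})$. Also $\max_kb_k=o_P(1)$, by (8) and $\mathbb E\max_k\mathcal V_k\le V_m(\rho)$.

Conditionally on $(g,z,q,\chi)$, the variables $\zeta_k=(b_kg_k'+b_k'g_k)/\sigma_k$ are independent standard Gaussians. Moreover $\max_kZ_k=\max_k\sigma_k\zeta_k+o_P(1)$. Replacing each $\sigma_k$ by $(\sigma_k^2+\rho_k^2/d)^{1/2}$ changes the maximum by $O_P(\rho\sqrt{\log K/d})=o_P(1)$. Since $\mathcal Z>0$ with probability tending to one, (8) yields
$$\max_{k\ne k^\star}Z_k=(1+o_P(1))\,\mathcal Z+o_P(1).$$
Together with $Z_\star\simeq1$, this proves the first assertion.

**The deterministic threshold.** If all competitors have $\rho_k=\rho$, the $\mathcal V_k$ equal a single variable $\mathcal V$. Since $\max_k\zeta_k\simeq\sqrt{2\log K}$, we get $\mathcal Z^2\simeq2\mathcal V\log K$. Now $\mathbb E\mathcal V=V_m(\rho)$ and
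$$\mathrm{Var}\,\mathcal V=\frac{2\rho^4\|A^2\|_F^2}{\|\Lambda\|_F^8}\le\frac{2\rho^4}{r_Fr_{\rm op}^2}=o\Big(\frac{V_m(\rho)}{\log K}\Big).$$
By Chebyshev's inequality, $\mathcal Z^2=(1+o_P(1))\,2V_m(\rho)\log K+o_P(1)$. The second assertion now follows from the first. ∎
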